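# On the convergence rate of the availability factor when the periods, but not their intensities, have exponential bounds

Claude

*Autonomous unpublished manuscript*

**Key words:** restorable element, warm reserve, availability factor, stochastic order, renewal function, convergence rate.

**Abstract.** Suppose that working and repair times lie, in distribution, between exponential variables with rates $b$ and $a\le b$. For one element with independent periods, started new, the availability factor differs from its limit by at most $C\min\{(at)^{-1/2},\,b/(a^2t)\}$. Here $C$ depends only on a lower bound for $a$ times the mean cycle length. No density is assumed, $b=\infty$ is allowed, and the order is best possible for $b\ge2a$. If $b<\infty$ and such an element has a warm reserve which has intensities in $[a,b]$ and does not influence it, the rate is $O(1/t)$. This is best possible for $a<b$. If the two elements influence each other, the availability factor may have no limit when $a<b$, and the system may be non-ergodic even when all periods are exactly exponential.

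## 1. Introduction

### 1.1. Motivation

The availability factor $A(t)$ of a restorable system is the probability that the system is serviceable at time $t$. In practice it is replaced by its limit. One therefore needs an error bound that uses only what is known about the working and repair times.

Zverkina [1] considered an element with a warm reserve, in which all failure and repair intensities depend on the full state of the system. She obtained exponential convergence, with computable constants, when the intensities are bounded above and away from zero. Every period then lies, in distribution, between two exponential variables, and the abstract of [1] describes the hypothesis in this way.

The second condition is weaker than the first. It is also easier to test, since it concerns distribution functions and not their derivatives. We ask: *what do exponential bounds on the periods themselves imply for the availability factor?*

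The answer depends on how the elements interact. Let $a\le b$ be the rates of the bounding variables.

1. If two elements influence each other, the bounds do not imply ergodicity. For $a<b$ they do not even imply that $A(t)$ has a limit (Theorem 1). The theorem of [1] is not affected by this.
2. For one element, started new and with mean cycle length at least $1/a$, the worst error after a large time $t$ has the order $\min\{(at)^{-1/2},\,b/(a^2t)\}$, uniformly in $2a\le b\le\infty$ (Theorem 2).
3. If the main element is autonomous, the reserve has intensities in $[a,b]$, and both start new, the worst error has the order $1/t$ for any fixed $a<b<\infty$ (Theorem 3).

The later papers [2, 3] on this system weaken the assumptions of [1], but keep pointwise bounds on the intensities. For one element, Veretennikov and Zverkina [4] bound the repair time only in distribution, but bound the failure intensity pointwise.

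In renewal theory, a fixed absolutely continuous law with an exponential moment gives exponential convergence (Stone [5]; see [6] for quantitative bounds). Our lower bounds show that this rate is not determined by $a$ and $b$. Closest to Theorem 2 are the remainder estimates of Carlsson [7] and Boyer [8], which use Fourier methods and concern a fixed law satisfying a Diophantine condition. For uniform renewal theorems without a rate, see [9]. Theorem 2 gives the exact order in both $t$ and $b$, uniformly over a class which for $b=\infty$ contains both lattice and non-lattice laws.

## 2. Restorable elements with exponentially bounded periods

### 2.1. Restorable element without reserve

Let the working times $\xi_n$ have law $F$ and the repair times $\zeta_n$ have law $G$. All of them are independent and nonnegative, and a working period begins at time $0$. Put
$$S_n=\sum_{k\le n}(\xi_k+\zeta_k),\qquad m=\mathbb E S_1>0,\qquad U(u)=\sum_{n\ge0}\mathbb P\{S_n\le u\}.$$
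The availability factor and its stationary value are
$$A_1(t)=\sum_{n\ge0}\mathbb P\{S_n\le t<S_n+\xi_{n+1}\},\qquad A_1(\infty)=\frac{\mathbb E\xi_1}{m}.$$
We shall use Lorden's inequality [10] in the form
$$\frac um\le U(u)\le\frac um+\frac{\mathbb E S_1^2}{m^2},\qquad u\ge0. \tag{1}$$

### 2.2. Restorable element with one warm standby element

As in [1], the full state is $X_t=((i_t,x_t),(j_t,y_t))$. Here $i_t=0$ if the main element works and $i_t=1$ if it is under repair, and $x_t$ is its age, that is, the time since its last switch. The pair $(j_t,y_t)$ describes the reserve.

A *system* is given by failure and repair intensities $\lambda_1,\mu_1,\lambda_2,\mu_2$, which are finite nonnegative Borel functions of the full state. Its availability factor is
$$A_2(t)=\mathbb P\{(i_t,j_t)\ne(1,1)\}.$$

We call the main element *autonomous* if it evolves as in §2.1 and, given its whole path, the reserve switches with intensities $\lambda_2(X_t),\mu_2(X_t)$. In this case $F$ and $G$ need not have densities.

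### 2.3. Assumptions and notation

**Definition 1.** For $0<a\le b\le\infty$, $a<\infty$, let $\mathcal E(a,b)$ be the class of laws on $[0,\infty)$ whose distribution functions satisfy
$$1-e^{-as}\le F(s)\le1-e^{-bs},\qquad s\ge0.$$
For $b=\infty$ the second inequality is omitted. ▷

**Remark 1.** Throughout, $\mathsf E$ denotes a standard exponential variable. Any variable lying between $\mathsf E/b$ and $\mathsf E/a$ has its law in $\mathcal E(a,b)$. For a law with an intensity, Definition 1 says that the *average* of the intensity over each interval $[0,s]$ lies in $[a,b]$. ▷

## 3. Ergodicity in the case of mutual dependence

**Theorem 1.**

**(a)** *Let $0<\lambda\le\mu$ and $A',A''\in\big(\frac{\mu}{\lambda+\mu},1\big)$. There is a system with the following properties for initial states with $x_0\neq y_0$. Every new working period is exponential with rate $\lambda$, every new repair period is exponential with rate $\mu$, and each is independent of the history of $X$ up to its start. Yet $A_2(t)\to A'$ from some of these initial states, and $A_2(t)\to A''$ from the others.*

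**(b)** *Let $0<a<b<\infty$. There is a system without an invariant probability measure such that, for $X_0=((0,0),(0,0))$, the conditional law of every period given the history up to its start belongs to $\mathcal E(a,b)$, and $A_2(t)$ has no limit, even in the Cesàro sense.*

**Proof.** (a) We use the classical splitting of an exponential variable into gamma variables. Allow only the older element to switch. The elements then switch in turn, and $(i_t,j_t)$ runs around the cycle $(0,0),(1,0),(1,1),(0,1)$ in one of two directions. The direction is a function of the full state and never changes.

Choose $\theta\in(0,1)$ separately for each direction. Give the sojourn times the Laplace transforms
$$\Big(\frac{\mu}{\mu+z}\Big)^{\theta}\ \text{ in }(1,0)\text{ and }(0,1),\qquad \Big(\frac{\mu}{\mu+z}\Big)^{1-\theta}\ \text{ in }(1,1),$$
$$\frac{\lambda}{\lambda+z}\Big(\frac{\mu}{\mu+z}\Big)^{-\theta}=\Big(\frac{\mu}{\mu+z}\Big)^{1-\theta}\Big(\frac\lambda\mu+\Big(1-\frac\lambda\mu\Big)\frac{\lambda}{\lambda+z}\Big)\ \text{ in }(0,0).$$
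These are transforms of laws with positive densities on $(0,\infty)$. Let the older element switch with the intensity of the current sojourn law, evaluated at $\min(x,y)$. Set both intensities to zero when $\min(x,y)=0$.

Successive sojourn times are independent, and each period consists of two consecutive sojourns. One is in $(1,0)$ or $(0,1)$. The other is in $(0,0)$ for a working period and in $(1,1)$ for a repair period. Multiplying the transforms gives the stated exponential laws. By the key renewal theorem,
$$1-A_2(t)\to\frac{(1-\theta)/\mu}{1/\lambda+1/\mu}=\frac{(1-\theta)\lambda}{\lambda+\mu}.$$
Suitable values of $\theta$ for the two directions give $A'$ and $A''$.

(b) We make the difference of the ages count the switches. Partition $[0,\infty)$ into Borel sets $B_0\ni0,B_1,B_2,\dots$, each of positive Lebesgue measure in every interval (cf. [12]). To do so, choose inductively disjoint nowhere dense compact sets of positive measure, one for each pair consisting of an index $n$ and a rational interval in $(0,\infty)$. Add the remainder to $B_0$. A state has *level* $n$ if $|x-y|\in B_n$.

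Fix $a<a'<b'<b$ and numbers $r_n\downarrow1$ with $1<r_n\le\min(a'/a,\,b/b')$. Let $Q^+$ be the generator of two independent elements with failure rate $a'$ and repair rate $b'$, and let $Q^-$ have these rates interchanged. The *nominal* generator $Q_n$ of level $n$ is $Q^+$ if $k!\le n<(k+1)!$ with $k$ even, and $Q^-$ otherwise.

Consider a state of level $n$ with $w=\min(x,y)>0$. Let $I$ be the interval $[r_n^l,r_n^{l+1})$, $l\in\mathbb Z$, containing $w$. If $c$ is the nominal switching rate of the main element, give it the intensity
$$c\,\frac{|I|\;\mathbf 1\{y\in B_{n+1}\}}{|B_{n+1}\cap(y-w+I)|}.$$
Define the intensity of the reserve in the same way, with $x$ in place of $y$. For $w=0$ set both intensities to zero.

Between switches, the level, $x-w$ and $y-w$ are constant. Each switch raises the level by one. The intensity integrates to $c|I|$ over each $I$, so its integral since the last switch of the system lies in
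$$[\,cw/r_n,\ cwr_n\,]. \tag{2}$$
Hence its integral over the first $s$ units of any period lies in $[as,bs]$, whatever the other element does.

Construct the process by ending each period when this integral reaches a fresh copy of $\mathsf E$. The length of the period then lies between $\mathsf E/b$ and $\mathsf E/a$. This proves the claim about conditional laws and excludes explosion. It also shows that the number $N_u$ of switches up to time $u$ satisfies $au\le N_u\le3bu$ for all large $u$, almost surely. The level tends to infinity from every initial state, so there is no invariant probability measure.

Let $e_u$ be the indicator row vector of $(i_u,j_u)$. By the compensation formula and (2),
$$\mathbb Ee_T-e_0=\mathbb E\int_0^Te_uQ_{N_u}\,du+O\Big(\mathbb E\int_0^T(r_{N_u}-1)\,du\Big),$$
and the last term is $o(T)$. Put $T_k=k!\sqrt k$. Almost surely, for large $k$, we have $k!\le N_u<(k+1)!$ on $[k^{-1/4}T_k,T_k]$.

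Therefore the vectors $\bar e_k=T_k^{-1}\int_0^{T_k}\mathbb Ee_u\,du$ satisfy $\bar e_kQ^+\to0$ along even $k$ and $\bar e_kQ^-\to0$ along odd $k$. Both generators are irreducible. So the Cesàro means of $1-A_2$ have the two different limit points $\big(\frac{a'}{a'+b'}\big)^2$ and $\big(\frac{b'}{a'+b'}\big)^2$. ■

## 4. Main result

**Theorem 2.** *Consider the element of §2.1.*

**(a)** *If $F,G\in\mathcal E(a,b)$ and $am\ge\rho>0$, then for all $t>0$*
$$|A_1(t)-A_1(\infty)|\le C(\rho)\min\Big\{\frac1{\sqrt{at}},\ \frac b{a^2t}\Big\}.$$

**(b)** *There are absolute constants $c,t_0>0$ with the following property. Whenever $2a\le b\le\infty$ and $at\ge t_0$, some absolutely continuous $F,G\in\mathcal E(a,b)$ with $am\ge1$ satisfy*
$$\sup_{u\ge t}|A_1(u)-A_1(\infty)|\ge c\min\Big\{\frac1{\sqrt{at}},\ \frac b{a^2t}\Big\}.$$

**(c)** *For any $a<b<\infty$ there are $c'>0$ and a single discrete law $F=G\in\mathcal E(a,b)$ for which this supremum is at least $c'/t$ for all large $t$.*

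**Theorem 3.** *Let $0<a\le b<\infty$. Let the main element be autonomous, with $F,G\in\mathcal E(a,b)$. Let $\lambda_2,\mu_2$ be Borel functions of the full state with values in $[a,b]$, and let $X_0=((0,0),(0,0))$. Then $A_2(\infty)=\lim A_2(t)$ exists, and*
$$|A_2(t)-A_2(\infty)|\le\frac{C(b/a)}{at},\qquad t>0.$$
*If $a<b$, the error is not $o(1/t)$ for some such system. It is also not $o(1/t)$ uniformly over such systems with absolutely continuous $F$ and $G$.*

### Proof of Theorem 2

Rescale time so that $a=1$. In Steps 1–5, $C$ denotes constants depending only on $\rho$.

The idea is that, at time $t$, a period can be replaced by one drawn from the shortest fraction $p$ of its law, at a relative cost $(tp)^{-1/2}$. We split the renewal remainder into pieces of different scales and use a different $p$ for each piece.

**1. Notation.** All measures are finite signed measures on $[0,\infty)$. Products are convolutions, $\delta$ is the unit mass at $0$, and $(Mf)(u)=\int f(u-x)\,M(dx)$. Write $\|M\|$ for the total variation norm, and put
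$$\|M\|_*=\int e^{x/2}|M|(dx),\qquad |f|_t=\sup_{u\ge t}|f(u)|.$$
Both norms of measures are submultiplicative, and
$$|Mf|_t\le\|M\|\,|f|_{t/2}+\|M\|_*\,e^{-t/4}\sup|f|. \tag{3}$$

For a law $M$ with mean $\overline M>0$, let $M^e$ be the law with density $M((x,\infty))/\overline M$. Then $\|M^e\|_*=2(\|M\|_*-1)/\overline M$. Put $\delta^e=\delta$.

Let $H=FG$. We have $\|H\|_*\le4$, $\mathbb ES_1^2\le6$ and $m/2\le\overline{H^e}\le3/m$. Hence $\|H^e\|_*$ and $\|(H^e)^e\|_*$ are at most $C$. Define
$$R(u)=U(u)-\frac{u_+}m-\frac{\mathbb ES_1^2}{2m^2}\quad(u\in\mathbb R),\qquad \omega(t)=|R|_t.$$
By (1), $\sup|R|\le3/m^2$.

We have $(\delta-H)U=\mathbf 1_{[0,\infty)}$, $H^eU=u_+/m$ and $A_1=(\delta-F)U$. Also, for a law $M$ and $u\geq0$,
$$(\delta-M)u_+=\overline M-\int(x-u)_+M(dx).$$
It follows that
$$|(\delta-H)R(u)|+|H^eR(u)|\le Ce^{-u/2}\qquad(u\in\mathbb R), \tag{4}$$
$$|A_1(u)-A_1(\infty)-(\delta-F)R(u)|\le Ce^{-u/2}\qquad(u\ge0). \tag{5}$$

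For $k\ge0$ put $p_k=2^{-k}$. Let $F_k$ be the law of $F^{-1}(p_kV)$, where $V$ is uniform on $(0,1)$, and define $G_k$ likewise. Set
$$H_k=F_kG_k,\qquad \ell_k=\overline{H_k},\qquad \chi_k=H_k^e.$$
The quantiles of $F$ and $G$ at level $p$ lie between $p/b$ and $-\ln(1-p)$. So the nonincreasing sequence $\ell_k$ satisfies $p_k/b\le\ell_k\le4p_k$. For $k\ge1$, the laws $H_k$ and $\chi_k$ are supported in $[0,s_k]$, where
$$s_k=F^{-1}(p_k)+G^{-1}(p_k)\le4p_k.$$

Comparing Laplace transforms gives, for any law $M$ with finite mean and $\ell_k>0$,
$$(\delta-M)\chi_k=\frac{\overline M}{\ell_k}\,M^e(\delta-H_k). \tag{6}$$
This also holds when $\overline M=\ell_k=0$, with the convention $0/0=0$.

Finally, given $J$, put $\Pi_l=\chi_l\chi_{l+1}\cdots\chi_J$ and $\Pi_{J+1}=\delta$. For $l\ge1$ the law $\Pi_l$ is supported in $[0,4]$. For $K\le J$, telescoping gives
$$R=\Pi_KR+\sum_{k=K}^J\Pi_{k+1}(\delta-\chi_k)R. \tag{7}$$

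**2. Replacing a period by a short one.** The binomial estimate in the next proof is the standard one behind couplings of random walks; see [11].

**Lemma 1.** *Let $f=MR$, and let $D$ be $\delta-H_k$ or $F-F_k$. If $\|M\|_*$ and $\|N\|_*$ are finite, then*
$$|NDf|_t\le\frac{6\|N\|}{\sqrt{tp_k}}\,|f|_{t/2}+C\|M\|_*\|N\|_*\,e^{-t/20}.$$

**Proof.** Write $F=p_kF_k+(1-p_k)F'$ with a law $F'$. Then $F^n$ is the mixture of the laws $F_k^l(F')^{n-l}$ with binomial $(n,p_k)$ weights. The law $F_kF^{n-1}$ is the same mixture with the weights multiplied by $l/(np_k)$. By the Cauchy–Schwarz inequality,
$$\|(F-F_k)F^{n-1}\|\le(np_k)^{-1/2}.$$
The same holds for $G$, and $H-H_k=(F-F_k)G+F_k(G-G_k)$.

Take $n=\lceil t/8\rceil$, and let $D'$ be $F-F_k$ or $H-H_k$. Then $\|D'H^n\|\le6(tp_k)^{-1/2}$. Moreover,
$$ND'f=ND'H^nf+\sum_{l<n}ND'H^lM(\delta-H)R.$$
Apply (3) to the first term and (4) to the sum, using $\|H^l\|_*\le4^l$ and $4^ne^{-t/4}\le4e^{-t/20}$. This proves the estimate for $D'$. For $D=\delta-H_k$, add the term $NM(\delta-H)R$, which is controlled by (4). ■

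**3. Local oscillation.** Put
$$d_k(t)=|(\delta-H_k)R|_t,\qquad v_k(t)=|(\delta-\chi_k)R|_t.$$

**Lemma 2.** *For $k\ge1$ we have $v_k(t)\le Cp_k+4d_{k-1}(t)$.*

**Proof.** Since $U$ is nondecreasing and $\chi_k$ is supported in $[0,s_k]$,
$$|(\delta-\chi_k)R(u)|\le U(u)-U(u-s_k)+s_k/m.$$
The law $H_{k-1}$ gives mass at least $1/4$ to $[s_k,\infty)$. Therefore
$$U(u)-U(u-s_k)\le4(\delta-H_{k-1})U(u)\le4(\delta-H_{k-1})R(u)+4\ell_{k-1}/m.\qquad■$$

**4. The renewal remainder.** Put $w(t)=\min(1,b^2/t)$.

**Lemma 3.** *We have $\omega(t)\le Cw(t)$.*

**Proof.** Since $R$ is bounded, we may assume $b<\infty$. Let $\Lambda\ge1$ and $t\ge2\Lambda b^2$. Let $J\ge1$ be the largest index with $p_J\ge\Lambda b^2/t$, and use (7) with $K=0$.

The term $\Pi_0R=\Pi_1H^eR$ is exponentially small by (4). For $k<J$, identity (6) gives
$$\Pi_{k+1}(\delta-\chi_k)=\frac{\overline{\chi_k}}{\ell_{k+1}}\,\Pi_{k+2}\,\chi_k^e\,(\delta-H_{k+1}),\qquad \frac{\overline{\chi_k}}{\ell_{k+1}}\le Cb.$$
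Apply Lemma 1 to these terms. The term $k=J$ is at most $Cp_J+4d_{J-1}(t)$ by Lemma 2, and Lemma 1 bounds $d_{J-1}(t)$. Summing the geometric series, we obtain
$$\omega(t)\le\frac{Cb}{\sqrt{tp_J}}\,\omega(t/2)+Cp_J+CbJe^{-t/20}\le\frac C{\sqrt\Lambda}\,\omega(t/2)+\frac{C\Lambda b^2}t,$$
because $J\le\log_2t$.

Fix $\Lambda=\Lambda(\rho)$ so that $C/\sqrt\Lambda\le1/4$. Then $g(t)=t\omega(t)/b^2$ satisfies $g(t)\le g(t/2)/2+C$ for $t\ge2\Lambda b^2$, and $g(t)\le C$ for smaller $t$. Hence $g\le C$. ■

**5. The upper bound.** Put
$$\varepsilon(t)=\sqrt{w(t)/t}=\min(t^{-1/2},\,b/t).$$
Then $\varepsilon(t/2)\le2\varepsilon(t)$, and $\varepsilon(t)\ge1/t$ for $t\ge1$. In particular, a sum of $O(\log t)$ terms of size $Ce^{-t/20}$ is at most $C\varepsilon(t)$.

Let $\Lambda_0=480^2$. For $t\ge\Lambda_0$ put
$$d(t)=\max\{d_J(t):\ p_J\ge\Lambda_0/t\}.$$

**Lemma 4.** *We have $d(t)\le C\varepsilon(t)$.*

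**Proof.** Let $t\ge2\Lambda_0$ and $p_J\ge\Lambda_0/t$. Choose $K\ge1$ with $w(t)/4<p_K\le w(t)/2$. By Lemma 3,
$$(tp_K)^{-1/2}\,\omega(t/2)\le C\varepsilon(t).$$
If $J\le K$, Lemma 1 immediately gives $d_J(t)\le C\varepsilon(t)$.

Suppose that $J>K$, and put
$$\Sigma=\frac{\omega(t/2)}{\sqrt{tp_K}}+\sum_{k=K}^J\frac{v_k(t/2)}{\sqrt{tp_{k+1}}}.$$
For $K\le k\le J$ we have $p_{k-1}\ge\Lambda_0/(t/2)$. So Lemma 2 gives
$$v_k(t/2)\le Cp_k+4d(t/2). \tag{8}$$
Also $\sum_{k\ge K}\sqrt{p_k/t}\le C\varepsilon(t)$ and $\sum_{k\le J}(tp_{k+1})^{-1/2}\le5\Lambda_0^{-1/2}$. Hence
$$\Sigma\le C\varepsilon(t)+\tfrac1{24}\,d(t/2). \tag{9}$$

Apply $\delta-H_J$ to (7). For $K\le l\le J$, identity (6) gives
$$(\delta-H_J)\Pi_l=N_l(\delta-H_l),\qquad N_l=\frac{\ell_J}{\ell_l}H_J^e\Pi_{l+1}.$$
Here $\|N_l\|\le1$ and $N_l$ is supported in $[0,6]$. Thus Lemma 1 applies to each term; for the term $k=J$ it applies directly. We get
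$$d_J(t)\le6\Sigma+C\varepsilon(t)\le C\varepsilon(t)+\tfrac14d(t/2).$$
Consequently $g=d/\varepsilon$ satisfies $g(t)\le C+g(t/2)/2$ for $t\ge2\Lambda_0$. Since $g\le C$ on $[\Lambda_0,2\Lambda_0]$, the lemma follows. ■

We now prove (a). It is trivial for $t<2\Lambda_0$. For larger $t$, take $K$ as above and the largest $J$ with $p_J\ge\Lambda_0/t$, so that $p_J<2\Lambda_0/t$. By (5), it suffices to bound $|(\delta-F)R|_t$.

If $J\le K$, then $w(t)\le8\Lambda_0/t$, and (3) with Lemma 3 gives the bound $C/t\le C\varepsilon(t)$.

If $J>K$, apply $\delta-F$ to (7). For $K\le l\le J$, identity (6) gives
$$(\delta-F)\Pi_l=\frac{\overline{F_l}}{\ell_l}F_l^e\Pi_{l+1}(\delta-H_l)-\Pi_l(F-F_l),\qquad \overline{F_l}\le\ell_l.$$
Use (3) for the term $k=J$ and Lemma 1 for all the others. By (8), (9) and Lemma 4,
$$|(\delta-F)R|_t\le12\Sigma+2v_J(t/2)+C\varepsilon(t)\le C\varepsilon(t).$$
This proves (a).

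**6. One element with rate $1/t$.** Let $1<b<\infty$. Choose $\kappa\in\{\frac32,\frac52,\dots\}$ with $1-1/\kappa\ge1/b$. The sets $\mathcal L_k=3^{-k}(\mathbb Z+\frac12)$ increase with $k$.

For $y>0$, take the least $k\ge0$ with $y\ge\kappa3^{-k}$, and let $\varphi(y)$ be the largest point of $\mathcal L_k$ not exceeding $y$. Then $\varphi$ is nondecreasing and $y/b\le\varphi(y)\le y$. Let $F=G$ be the law of $\varphi(\mathsf E)$. It belongs to $\mathcal E(1,b)$ and gives mass at most $\kappa3^{-k}$ to the complement of $\mathcal L_k$.

All repairs end at points of $\mathbb Z[1/3]$, while all failures occur in the disjoint set $\frac12+\mathbb Z[1/3]$. So at positive points of $\mathbb Z[1/3]$, the functions $A_1$ and $U$ have equal jumps.

Let $n=\lceil2t/m\rceil$, and let $h=3^{-k}$ be the largest such power with $2n\kappa h\le1/4$. With probability at least $3/4$, all of $S_1,\dots,S_n$ lie in $h\mathbb Z$. For large $t$, by the law of large numbers, with probability at least $3/4$ at least $t/(4m)$ of them lie in $(t,2t]$.

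Thus the jumps of $U$ at the at most $2t/h$ points of $h\mathbb Z\cap(t,2t]$ add up to at least $t/(8m)$. One of them is at least $h/(16m)$. Therefore
$$\sup_{u\ge t}|A_1(u)-A_1(\infty)|\ge\frac h{32m}\ge\frac{c'}t.$$
This proves (c).

**7. The dependence on $b$.** Let $24\le b\le\sqrt t$, and put $h=10^{-6}b^2/t$ and $\eta=h/b$. For $y<2h$ let $\varphi(y)=\psi(y)=y/b$. For $y\ge2h$ let
$$\varphi(y)=h\lfloor y/h\rfloor-h+\eta,\qquad \psi(y)=h\lfloor y/h\rfloor-h-\eta',$$
where
$$\eta'=\eta+\frac{2\,\mathbb E[\mathsf E/b;\ \mathsf E<2h]}{\mathbb P\{\mathsf E\ge2h\}}\in[\eta,2\eta].$$
Both functions are nondecreasing. Since $h\lfloor y/h\rfloor-h\ge\max(h,y/3)$ for $y\ge2h$, we have
$$\max(y/b,\ y-3h)\le\psi(y)\le\varphi(y)\le y.$$
Take $\xi=\varphi(\mathsf E)$ and $\zeta=\psi(\mathsf E')$, with $\mathsf E'$ an independent copy of $\mathsf E$. Then $F,G\in\mathcal E(1,b)$ and $1\le m\le2$.

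Let $\alpha=\mathsf E/b$ if $\mathsf E<2h$, and $\alpha=\eta$ otherwise. Let $\beta=\mathsf E'/b$ if $\mathsf E'<2h$, and $\beta=-\eta'$ otherwise. Then $\xi\equiv\alpha$ and $\zeta\equiv\beta$ modulo $h$, and
$$0\le\alpha\le2\eta,\qquad \mathbb E\alpha\ge0.9\eta,\qquad \mathbb E(\alpha+\beta)=0,\qquad \operatorname{Var}(\alpha+\beta)\le34h\eta^2.$$

Put $W_n=\sum_{k\le n}(\alpha_k+\beta_k)$, so that $S_n\equiv W_n$ modulo $h$. Call $n$ *bad* if $S_n\le2t$ and $|W_n|>h/12$. For $n\le3t$ use Chebyshev's inequality. For $n>3t$ use
$$\mathbb P\{S_n\le2t\}\le e^{2t}(e^{3h}/2)^{2n}\le e^{2t-n}.$$
The expected number of bad indices is then at most
$$144\cdot34\,\frac h{b^2}\sum_{n\le3t}n+2\le0.03t+2.$$

Consider
$$I=\int_t^{2t}\big(A_1(u)-A_1(\infty)\big)\cos\frac{2\pi u}h\,du.$$
The integral of this cosine over any interval is at most $h/\pi$ in absolute value. Removing the constant term and correcting for the two boundary periods gives
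$$I\ge\mathbb E\sum_{n:\ t<S_n\le2t}\ \int_0^{\alpha_{n+1}}\cos\frac{2\pi(W_n+v)}h\,dv-h.$$
A bad index contributes at least $-2\eta$. For any other index in the sum, $|W_n+v|\le h/6$, so it contributes at least $\alpha_{n+1}/2$. The variable $\alpha_{n+1}$ is independent of $(S_n,W_n)$, and $U(2t)-U(t)\ge t/2-6$ by (1). Since $h\le\eta\sqrt t$,
$$I\ge0.45\eta\,(t/2-6)-2.45\eta\,(0.03t+2)-\eta\sqrt t\ge\eta t/8$$
for $t$ larger than an absolute constant. Hence
$$\sup_{u\ge t}|A_1(u)-A_1(\infty)|\ge\frac\eta8=\frac{10^{-6}}8\cdot\frac bt.$$

For $b>\sqrt t$, use this example with $\sqrt t$ in place of $b$. For $2\le b<24$, use Step 6 with $b=2$, where also $m\ge1$.

**8. Passing to densities.** In either example, replace $\varphi(y)$ by $(1-\sigma)\varphi(y)+\sigma y$, where $0<\sigma<1$, and treat $\psi$ likewise. The new functions still lie between $y/b$ and $y$, and $m$ does not decrease. They increase with slope at least $\sigma$, so the new laws have densities.

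As $\sigma\to0$, all switching times converge almost surely. Thus $A_1(u)$ converges outside a countable set of $u$, and $A_1(\infty)$ converges too. The original $A_1$ is right-continuous. So, for each $t$, the lower bounds survive with a factor $1/2$ when $\sigma$ is small. This proves (b). ■

### Proof of Theorem 3

Take $a=1$. Constants now depend only on $b$. Since $m\ge2/b$, Lemma 3 gives $\omega(t)\le C/t$.

**1. The reserve forgets its initial state.** Fix the path $Z$ of the main element. Drive the reserve by two independent unit Poisson measures on $[0,\infty)\times[0,b]$, one for failures and one for repairs. A point $(u,z)$ of the appropriate measure causes a switch if $z$ does not exceed the current intensity.

With probability $e^{-2b}/2$, the only points in a given unit time interval are a failure point followed by a repair point, both with $z\le1$. At the second point, every version of the reserve is in the state $(0,0)$. So two versions with different initial states coincide after time $L$, except with probability $Ce^{-cL}$, uniformly in $Z$.

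**2. A renewal representation.** Put
$$\Psi(u)=\mathbf 1\{i_u=1\}\,\mathbb P\{j_u=1\mid Z\},$$
so that $1-A_2(u)=\mathbb E\Psi(u)$.

Let $0\le L\le t/2$. Restart the reserve from $(0,0)$ at the last moment $S_n\le t-L$. This moment is determined by $Z$, so Step 1 applies. Summing over $n$ gives
$$1-A_2(t)=\int_{[0,t-L]}z_L(t-L-s)\,dU(s)+O(e^{-cL}), \tag{10}$$
where
$$z_L(v)=\mathbb E\big[\mathbf 1\{S_1>v\}\Psi(L+v)\big],\qquad 0\le z_L(v)\le4e^{-v/2}.$$

The second factor of $\Psi$ is $b$-Lipschitz. So the total variation of $z_L$ is at most $\mathbb E(1+bS_1+\nu)$, where $\nu$ is the number of switches of the main element in $(L,L+S_1]$. Conditioning on the first cycle and using (1),
$$\mathbb E\nu\le1+2\,\mathbb E\big[U(L)-U(L-S_1)\big]\le C.$$
Thus the variation of $z_L$ is bounded uniformly in $L$.

**3. The estimate.** Let $t\ge1$. The part $s\le t/4$ of the integral in (10) is exponentially small. On the remaining part write $dU=ds/m+dR$. Integration by parts bounds the integral against $dR$ by $C\omega(t/4)$. With $q_L=m^{-1}\int_0^\infty z_L(v)\,dv$, we obtain
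$$|1-A_2(t)-q_L|\le C/t+Ce^{-cL},\qquad t\ge\max(1,2L).$$
Letting $t\to\infty$ and then $L\to\infty$ shows that $A_2(\infty)$ exists. It also shows that $|1-A_2(\infty)-q_L|\le Ce^{-cL}$. The choice $L=t/2$ gives the upper bound, which is trivial for $t<1$.

For the lower bounds take $\lambda_2=\mu_2=1$. Then
$$1-A_2(t)=\tfrac12(1-e^{-2t})\big(1-A_1(t)\big),$$
and Steps 6 and 8 of the preceding proof apply. ■

## 5. Conclusion

Pointwise bounds on the intensities in [1] cannot be replaced by exponential bounds on the periods. Under mutual dependence, the ages of the two elements can then retain information forever. When the main element is autonomous and the reserve keeps its intensity bounds, the availability factor still converges, but only the rate $1/t$ can be guaranteed. For a single element, a one-sided bound on the periods and a lower bound on the mean cycle length already give the rate $t^{-1/2}$.

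These estimates concern the availability factor, and no convergence of the full state in total variation is claimed. The constants can be computed from the proofs but have not been optimized. We have not determined their best dependence on $b/a$ in Theorem 3, or in Theorem 2 as $b/a\to1$.
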